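\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assmp}{Assumption}

\newcommand{\dc}{\texttt{DDC-Consensus}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\widehat{y}}
\newcommand{\z}{\widehat{z}}
\newcommand{\hx}{\widehat{\xi}}
\newcommand{\avg}{{\textstyle\frac1n\sum_{i}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Difference of Convex Optimization:\\ A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the convergence theorem of Khatana and Salapaka for \dc, an algorithm in which $n$ agents seek a stationary point of an average $F$ of nonsmooth difference-of-convex (DC) functions by descending a smooth surrogate $F_\mu$. The theorem cannot be proved as printed: two scalar examples with $n=2$ refute its rate, boundedness and stationarity claims. We give a short, self-contained proof of a corrected theorem, in which $F_\mu$ takes the place of $F$. The rate, the boundedness of the iterates and the description of their limit points all follow from one inequality. The proof needs no gradient bound, and it admits larger steps and any square-summable consensus tolerances. The whole printed statement is recovered when the agents hold the same functions. For distinct Lipschitz functions, it is recovered up to explicit errors that vanish with $\mu$.\\[1ex]
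\textit{keywords}: Distributed optimization, DC programming, Moreau envelope, inexact gradient descent, approximate consensus.
\end{abstract}

\section{Introduction}
Consider $n$ agents that exchange messages over a directed graph in order to solve
\begin{align}\label{eq:prob}
 \min_{x\in\R^p}\ F(x):=\frac1n\sum_{i=1}^n\big(f_i(x)-g_i(x)\big).
\end{align}
Only agent $i$ knows the weakly convex function $f_i$ and the convex function $g_i$, and both may be nonsmooth. For this problem Khatana and Salapaka \cite{KS} introduced \dc, which alternates a local gradient step on a difference of Moreau envelopes with approximate averaging. Their main result \cite[Theorem~3]{KS} asserts that it reaches an $\varepsilon$-stationary point of $F$ in $O(\varepsilon^{-2})$ iterations, and a stationary point in the limit.

The smoothing comes from centralized DC programming \cite{HU}. Articles \cite[Theorem~7]{THP} and \cite[Theorem~1]{SS} analyze exact gradient descent on one difference of envelopes, and the proof in \cite{KS} adapts that of \cite{SS}. Gradient methods with errors are treated without a gradient bound in \cite{BT}, and \cite{AS} gives a descent inequality in which the error enters only through its square. Article \cite[Proposition~2]{PW} shows that averaged local proximal steps lead to stationary points of a sum of envelopes, which in general differ from those of the original sum. These works are the closest to ours. We know of no other proof, and no correction, of \cite[Theorem~3]{KS}.

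The contributions of this article are the following.\\[0.3ex]
\textbf{i)} We prove a corrected form of \cite[Theorem~3]{KS} from one elementary lemma and one completed square (Theorem~\ref{thm:main}). No lemma of \cite{KS} or \cite{SS} is assumed. Completing the square is the standard device for biased gradients, as in \cite{AS}. Our observation is that it replaces all the convergence estimates and the limiting argument of \cite{KS}.\\[0.3ex]
\textbf{ii)} We deduce the printed statement for agents with equal data (Corollary~\ref{cor:equal}), and an approximate form of it for Lipschitz data (Proposition~\ref{prop:lip}).\\[0.3ex]
\textbf{iii)} We show that the printed statement is false for $n=2$. Our results therefore fall short of it, and every clause that we modify has a counterexample.

Section~\ref{sec:method} contains the supporting lemma, the algorithm and the claims of \cite{KS}. The convergence proof is in Section~\ref{sec:conv} and the counterexamples are in Section~\ref{sec:ex}. Section~\ref{sec:end} concludes.

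\subsection{Definitions and Notations}
Norms are Euclidean, and sums over $i$ run from $1$ to $n$. We put $f:=\avg f_i$ and $g:=\avg g_i$, and write $\partial$ for the general subdifferential \cite[Definition~8.3]{RW}.

\begin{definition}[Weak Convexity]
For $m\ge0$, a function $\phi$ is $m$-weakly convex when $\phi+\frac m2\|\cdot\|^2$ is convex.
\end{definition}

\begin{definition}[Level-boundedness]
A function $\phi$ is level-bounded when every set $\{\phi\le\beta\}$, $\beta\in\R$, is bounded.
\end{definition}

\begin{definition}[Stationarity]\label{def:stat}
A point $x$ is $\varepsilon$-stationary for $F$ when there are $x'$ and $\xi\in\partial f(x)-\partial g(x')$ with $\max\{\|\xi\|,\|x-x'\|\}\le\varepsilon$. It is stationary when this holds with $\varepsilon=0$.
\end{definition}

We use two textbook facts about a proper, lower semicontinuous, $m$-weakly convex $\phi$ \cite[8.8(c), 8.12, 10.1]{RW}. First, every $a\in\partial\phi(u)$ satisfies
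\begin{align}\label{eq:sub}
 \phi(x)\ge\phi(u)+\ip{a}{x-u}-\tfrac m2\|x-u\|^2\quad\forall x.
\end{align}
Second, if $u$ minimizes $\phi+q$ with $q$ smooth, then $-\nabla q(u)\in\partial\phi(u)$ (Fermat's rule).

\section{Methodology}\label{sec:method}
We keep the hypotheses that \cite{KS} places on the data.

\begin{assmp}\label{as:main}
Each $f_i:\R^p\to\R\cup\{\infty\}$ is proper, lower semicontinuous and $m$-weakly convex. Each $g_i:\R^p\to\R$ is convex. The function $F$ attains a finite minimum $F^*$.
\end{assmp}

\subsection{Proof Roadmap and Supporting Results}
Fix $\mu>0$ with $\mu m<1$. For $\phi=f_i$ or $g_i$, the Moreau envelope is
\[
 M_{\mu\phi}(y):=\min_x\big\{\phi(x)+\tfrac1{2\mu}\|x-y\|^2\big\}.
\]
By strong convexity and lower semicontinuity there is a unique minimizer. Call it $u_i(y)$ for $\phi=f_i$ and $v_i(y)$ for $\phi=g_i$. Define
\begin{align*}
 F_\mu&:=\avg(M_{\mu f_i}-M_{\mu g_i}), & L&:=\tfrac{2-\mu m}{\mu(1-\mu m)},\\
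 \bar u&:=\avg u_i, & \bar v&:=\avg v_i,\\
 h_i&:=(v_i-u_i)/\mu, & h&:=(\bar v-\bar u)/\mu.
\end{align*}
The plan is to bound $F_\mu$ above by a quadratic, evaluate the bound along the mean of the agents' iterates, and sum. The properties we need are known \cite{THP,SS}, and we prove them directly.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:main}, for all $y,d\in\R^p$:\\
1. $h_i(y)\in\partial f_i(u_i(y))-\partial g_i(v_i(y))$.\\
2. $\|h_i(y+d)-h_i(y)\|\le L\|d\|$.\\
3. $F_\mu$ is continuous, and
\begin{align}\label{eq:upper}
 F_\mu(y+d)\le F_\mu(y)+\ip{h(y)}{d}+\tfrac1{2\mu}\|d\|^2 .
\end{align}
\end{lemma}
\begin{proof}
Let $u,v$ be the values of $u_i,v_i$ at $y$, and $u',v'$ their values at $y+d$. Fermat's rule gives
\[
 a:=\tfrac{y-u}{\mu}\in\partial f_i(u),\qquad b:=\tfrac{y-v}{\mu}\in\partial g_i(v).
\]
Since $h_i(y)=a-b$, claim 1 follows.

Adding \eqref{eq:sub} for $f_i$ at $u$ and at $u'$, each tested at the other point, gives $(1-\mu m)\|u'-u\|^2\le\ip{d}{u'-u}$. Thus $\|u'-u\|\le\|d\|/(1-\mu m)$. In the same way $\|v'-v\|\le\|d\|$, and claim 2 follows.

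Taking $x=u$ in the definition of $M_{\mu f_i}(y+d)$ gives
\[
 M_{\mu f_i}(y+d)\le M_{\mu f_i}(y)+\ip ad+\tfrac1{2\mu}\|d\|^2 .
\]
Convexity of $g_i$ and of the squared norm gives
\begin{align*}
 g_i(v')&\ge g_i(v)+\ip{b}{v'-v},\\
 \tfrac1{2\mu}\|y+d-v'\|^2&\ge\tfrac1{2\mu}\|y-v\|^2+\ip{b}{d-v'+v},
\end{align*}
whose sum is $M_{\mu g_i}(y+d)\ge M_{\mu g_i}(y)+\ip bd$. Subtracting and averaging over $i$ proves \eqref{eq:upper}. Exchanging $y$ and $y+d$ in \eqref{eq:upper} gives a matching lower bound. By claim 2, $F_\mu$ is therefore continuous, with gradient $h$.
\end{proof}

\subsection{The \dc\ Algorithm}
From arbitrary points $y_i^0=z_i^0$, the agents produce for $k\ge0$
\begin{align}
 &z_i^{k+1}=y_i^k-\gamma h_i(y_i^k),\label{eq:grad}\\
 &y_i^{k+1}\ \text{with}\ \|y_i^{k+1}-\z^{k+1}\|\le\eta_{k+1},\label{eq:cons}
\end{align}
where $\z^k:=\avg z_i^k$. Condition \eqref{eq:cons} defines the $\eta$-consensus step of \cite{KS}. It is implemented there by push-sum iterations with column-stochastic weights on a strongly connected graph. Our results hold for all sequences obeying \eqref{eq:grad}--\eqref{eq:cons}, so the graph plays no further role. Put
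\begin{gather*}
 \y^k:=\avg y_i^k,\quad \xi^k:=\avg h_i(y_i^k),\quad \hx^k:=h(\y^k),\\
 R_k:=\max\{\|\hx^k\|,\ \|\bar v(\y^k)-\bar u(\y^k)\|\}.
\end{gather*}
Note that $R_k=\max\{1,\mu\}\|\hx^k\|$.

Two conventions are needed. First, for a parameter $\alpha\le1/L$, the algorithm listing of \cite{KS} has $\gamma=\alpha/n$, whereas its analysis and its bound have $\gamma=\alpha$. We state all bounds with the step $\gamma$ actually taken. Since $1/L\le\mu/2$, our range $\gamma\le\mu$ covers both choices. Second, the tolerance $\eta_k=k^{-1-\theta}$ of \cite{KS} is undefined at $k=0$. We set $\eta_0:=\max_i\|y_i^0-\y^0\|$, so that $\|y_i^k-\z^k\|\le\eta_k$ for all $k\ge0$.

\subsection{The Published Claims}
Let $\gamma\le1/L$ and $\eta_k=k^{-1-\theta}$ for $k\ge1$, with $\theta>0$. In our notation, \cite[Theorem~3]{KS} asserts the following.
\begin{itemize}
\item[(a)] At the index $k$ supplied by (b), $\|\xi^k-\hx^k\|\le L\eta_k$ and
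\begin{align}\label{eq:incl}
 \hx^k\in\avg\big[\partial f_i(u_i(\y^k))-\partial g_i(v_i(\y^k))\big].
\end{align}
\item[(b)] For every $K\ge1$, some $k<K$ satisfies
\[
 R_k\le\max\{1,\mu\}\sqrt{\frac{2(F_\mu(\y^0)-F^*+2CS)}{\gamma K}}.
\]
\item[(c)] Hence, within $O(\varepsilon^{-2})$ iterations, $\hx^k$ certifies that $\bar u(\y^k)$ is $\varepsilon$-stationary for $F$.
\end{itemize}
If, in addition, $F$ is level-bounded and all $f_i$ are finite:
\begin{itemize}
\item[(d)] The sequences $\{y_i^k\}$ are bounded.
\item[(e)] Every limit point $y^\infty$ satisfies $\bar u(y^\infty)=\bar v(y^\infty)$.
\item[(f)] This common value is stationary for $F$.
\end{itemize}
Here $C:=(1+2\gamma L)^2/\gamma+(1+2\gamma L)\sup_k\|\hx^k\|$ and $S:=\eta_0^2+\sum_{k\ge1}k^{-1-\theta}$, where $\eta_0^2$ stands in for the undefined first term of the printed series. The subdifferentials in \eqref{eq:incl} are read term by term, because the summands are evaluated at different points.

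\section{Convergence Analysis for \dc}\label{sec:conv}
The next theorem contains (a) and (e) unchanged, and (b) and (d) with $F_\mu$ in place of $F$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let the iterates obey \eqref{eq:grad}--\eqref{eq:cons} with $0<\gamma\le\mu$ and
\[
 E:=\frac{(1+\gamma L)^2}{2\gamma}\sum_{k\ge0}\eta_k^2<\infty .
\]
1. For every $k$, \eqref{eq:incl} holds and $\|\xi^k-\hx^k\|\le L\eta_k$.\\
2. Suppose $\Delta:=F_\mu(\y^0)-\inf F_\mu+E$ is finite. For every $K\ge1$, some $k<K$ satisfies
\[
 R_k\le\max\{1,\mu\}\sqrt{2\Delta/(\gamma K)} .
\]
This is at most $\varepsilon$ once $K\ge2\max\{1,\mu\}^2\Delta/(\gamma\varepsilon^2)$.\\
3. If $F_\mu$ is level-bounded, the sequences $\{y_i^k\}$ are bounded.\\
4. All agents have the same limit points. Each of them satisfies $\nabla F_\mu(y^\infty)=0$, that is, $\bar u(y^\infty)=\bar v(y^\infty)$.
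\end{theorem}
\begin{proof}
Averaging claim 1 of Lemma~\ref{lem:basic} gives \eqref{eq:incl}. The mean of finitely many points minimizes the sum of squared distances to them, so
\begin{align*}
 \|\xi^k-\hx^k\|^2&\le L^2\,\avg\|y_i^k-\y^k\|^2\\
 &\le L^2\,\avg\|y_i^k-\z^k\|^2\le L^2\eta_k^2 .
\end{align*}
This proves claim 1.

Let $d^k:=\y^{k+1}-\y^k$. By \eqref{eq:grad}, $\z^{k+1}=\y^k-\gamma\xi^k$. Hence
\begin{align}
 \|d^k+\gamma\hx^k\|&\le\|\y^{k+1}-\z^{k+1}\|+\gamma\|\hx^k-\xi^k\|\nonumber\\
 &\le\eta_{k+1}+\gamma L\eta_k .\label{eq:err}
\end{align}
Apply \eqref{eq:upper}, use $\gamma\le\mu$, and complete the square:
\begin{align*}
 F_\mu(\y^{k+1})-F_\mu(\y^k)&\le\ip{\hx^k}{d^k}+\tfrac1{2\gamma}\|d^k\|^2\\
 &=\tfrac1{2\gamma}\|d^k+\gamma\hx^k\|^2-\tfrac\gamma2\|\hx^k\|^2 .
\end{align*}
By \eqref{eq:err} and the triangle inequality in $\ell^2$, the terms $\frac1{2\gamma}\|d^k+\gamma\hx^k\|^2$ sum to at most $E$. Thus, for every $K$,
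\begin{align}\label{eq:key}
 \boxed{\,F_\mu(\y^K)+\frac\gamma2\sum_{k<K}\|\hx^k\|^2\le F_\mu(\y^0)+E.\,}
\end{align}

The smallest term of the sum in \eqref{eq:key} is at most $2\Delta/(\gamma K)$, which is claim 2. Since $\|y_i^k-\y^k\|\le2\eta_k\to0$, it is enough to prove claims 3 and 4 for $\{\y^k\}$. By \eqref{eq:key}, this sequence stays in one level set of $F_\mu$, which gives claim 3. Finally, let $\y^{k_j}\to y^\infty$. Then $F_\mu(\y^{k_j})$ has a finite limit, so \eqref{eq:key} with $K=k_j$ shows that $\sum_k\|\hx^k\|^2<\infty$. Therefore $h(y^\infty)=\lim_j\hx^{k_j}=0$.
\end{proof}

The proof in \cite{KS} estimates the cross term between the error and the step by the Cauchy--Schwarz inequality. This brings in $\sup_k\|\hx^k\|$, which is not shown to be finite, and calls for summable tolerances. That proof then treats $F_\mu(\y^k)$ as non-increasing, which consensus errors can violate, and ends by passing to the limit in subdifferentials. Inequality \eqref{eq:key} makes these steps unnecessary.

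The constants do not suffer, since $E\le CS/2$ for the tolerances of \cite{KS}. The proof in \cite{KS} uses that $\inf F_\mu=F^*$ and that $F_\mu$ is level-bounded. On every instance where these two assertions are true, Theorem~\ref{thm:main} gives (b) and (d) as printed.

We now return to $F$. As in \cite[Lemma~1]{SS}, taking $x=u_i(y)$ in the definition of $M_{\mu g_i}(y)$ gives
\begin{align}\label{eq:lower}
 F_\mu(y)\ge\avg(f_i-g_i)(u_i(y)).
\end{align}
Thus claim 2 applies whenever each $f_i-g_i$ is bounded below. This includes the $\ell_{1-2}$ least squares problem simulated in \cite{KS}, whose local objectives are nonnegative.

\begin{corollary}\label{cor:equal}
Let Assumption~\ref{as:main} hold. If $f_1=\dots=f_n$, then (a), (b), (d) and (e) hold. If also $g_1=\dots=g_n$, in particular if $n=1$, then all of (a)--(f) hold.
\end{corollary}
\begin{proof}
Here $u_i=\bar u$, so \eqref{eq:lower} reads $F_\mu(y)\ge F(\bar u(y))\ge F^*$. With $E\le CS/2$, this gives (b). Under the hypotheses of (d), it also shows that $\bar u$ is bounded on each level set of $F_\mu$. Now $y\in\bar u(y)+\mu\partial f(\bar u(y))$, and the finite convex function $f+\frac m2\|\cdot\|^2$ has bounded subgradients on bounded sets \cite[Theorem~24.7]{R}. Hence $F_\mu$ is level-bounded (compare \cite[Proposition~2]{SS}), and (d) follows. If the $g_i$ also coincide, Lemma~\ref{lem:basic} gives $h(y)\in\partial f(\bar u(y))-\partial g(\bar v(y))$ for every $y$. Take $y=\y^k$ for (c) and $y=y^\infty$ for (f).
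\end{proof}

For distinct Lipschitz functions, the loss in passing from $F_\mu$ to $F$ can be bounded by the perturbation argument of Br{\o}ndsted and Rockafellar \cite{BR}.

\begin{proposition}\label{prop:lip}
Let Assumption~\ref{as:main} hold, with all $f_i$ and $g_i$ $G$-Lipschitz on $\R^p$. Then $F_\mu\ge F-\mu G^2/2$. Moreover, every $y$ lies within $G\sqrt\mu$ of an $\varepsilon$-stationary point of $F$, where
\[
 \varepsilon=\|h(y)\|+(2m+4)G\sqrt\mu .
\]
\end{proposition}
\begin{proof}
The first claim follows from $M_{\mu g_i}\le g_i$ and $M_{\mu f_i}\ge f_i+\min_t\{t^2/(2\mu)-Gt\}$.

Fix $y$, and write $u_i=u_i(y)$ and $a_i=(y-u_i)/\mu\in\partial f_i(u_i)$. Then $\|a_i\|\le G$, so $f_i(u_i)\ge f_i(y)-\mu G^2$. Insert this in \eqref{eq:sub}, together with $\ip{a_i}{y-u_i}\ge m\|y-u_i\|^2$ and $\frac12\|x-u_i\|^2\le\|x-y\|^2+\|y-u_i\|^2$. Averaging over $i$, with $a:=\avg a_i$, gives for all $x$
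\[
 f(x)\ge f(y)+\ip{a}{x-y}-m\|x-y\|^2-\mu G^2 .
\]
Let $\tilde u$ minimize the strongly convex function
\[
 \psi(x):=f(x)-\ip a{x-y}+(m+1)\|x-y\|^2 .
\]
Then $f(y)+\|\tilde u-y\|^2-\mu G^2\le\psi(\tilde u)\le\psi(y)=f(y)$. With Fermat's rule,
\[
 \|\tilde u-y\|\le G\sqrt\mu,\qquad a-2(m+1)(\tilde u-y)\in\partial f(\tilde u).
\]
The same argument for $g$, with $m=0$ and $b:=(y-\bar v(y))/\mu$, gives $\tilde v$ with $\|\tilde v-y\|\le G\sqrt\mu$ and $b-2(\tilde v-y)\in\partial g(\tilde v)$. Since $a-b=h(y)$, the pair $(\tilde u,\tilde v)$ satisfies Definition~\ref{def:stat}.
\end{proof}

For such data, Theorem~\ref{thm:main} therefore gives (d) as printed, and (b) with $F^*-\mu G^2/2$ in place of $F^*$. Taking $y=\y^k$ or $y=y^\infty$ gives substitutes for (c) and (f), at a nearby point and with the added error $(2m+4)G\sqrt\mu$.

\section{Counterexamples}\label{sec:ex}
Take $n=2$, $p=1$ and any $\mu>0$, with the step and tolerances of \cite{KS}. In both examples all functions are finite and convex, and $F$ is level-bounded with a unique minimizer. Any admissible network may be used, for instance two nodes with all weights $1/2$, which averages exactly. Thus every hypothesis of \cite[Theorem~3]{KS} holds.

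\subsection{Failure of the Stationarity Claims (c) and (f)}
This example is an instance of the effect found in \cite{PW}. Let
\[
 f_1(x)=x^2/2,\qquad f_2(x)=-x,\qquad g_1=g_2=0 .
\]
Then $F(x)=x^2/4-x/2$, and $x$ is $\varepsilon$-stationary exactly when $|x-1|\le2\varepsilon$. We have $u_1(y)=y/(1+\mu)$, $u_2(y)=y+\mu$, $\bar v(y)=y$, and
\[
 F_\mu(y)=\frac{y^2}{4(1+\mu)}-\frac y2-\frac\mu4 .
\]
By claims 3 and 4 of Theorem~\ref{thm:main}, every run converges to $y^\infty=1+\mu$, and $\bar u(y^\infty)=1+\mu$. Since $F'(1+\mu)=\mu/2\ne0$, claim (f) fails. With exact averaging, a run started at $y_1^0=y_2^0=1+\mu$ never moves. It yields no $\varepsilon$-stationary point for $\varepsilon<\mu/2$, so (c) fails.

Also $\inf F_\mu=F^*-\mu/2$, which contradicts \cite[Lemma~2]{KS}. That lemma is the origin of the error. It applies a result of \cite{SS} on $M_{\mu f}-M_{\mu g}$ to $F_\mu$, but an average of envelopes is in general not the envelope of the average.

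\subsection{Failure of the Rate (b) and of Boundedness (d)}
Let
\begin{align*}
 f_1(x)&=\tfrac{x^2}{2\mu}+4x, & g_1(x)&=\tfrac{x^2}{2\mu},\\
 f_2(x)&=|x|-4x, & g_2(x)&=0 .
\end{align*}
Then $F(x)=|x|/2$. We have $u_1(y)=y/2-2\mu$ and $v_1(y)=y/2$, so $h_1\equiv2$. By Lemma~\ref{lem:basic}, $h_2(y)\in\partial f_2(u_2(y))\subseteq[-5,-3]$. Hence, in every run,
\[
 \xi^k,\ \hx^k\in[-\tfrac32,-\tfrac12]\qquad\text{for all }k .
\]
The constant $C$ is finite while $R_k\ge1/2$ for all $k$. Thus (b) fails for large $K$, and it would fail with any other finite numerator. Furthermore, \eqref{eq:grad}--\eqref{eq:cons} give
\[
 \y^K\ge\y^0+\frac{\gamma K}2-\sum_{k\ge1}\eta_k\longrightarrow\infty ,
\]
so (d) fails. The hypotheses on $F_\mu$ in claims 2 and 3 of Theorem~\ref{thm:main} therefore cannot be replaced by the same hypotheses on $F$.

\section{Conclusion}\label{sec:end}
The convergence analysis of \dc\ reduces to inequality \eqref{eq:key}. It gives the $O(\varepsilon^{-2})$ complexity, bounded iterates and stationary limit points for the surrogate $F_\mu$, under weaker conditions on the step and the tolerances than those of \cite{KS}. The corresponding claims about $F$ hold for agents with equal data and hold approximately for Lipschitz data. In general they are false, even with exact consensus, so exact stationarity for \eqref{eq:prob} requires further hypotheses or a different algorithm.

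\end{document}
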